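# A Hilbert-Type Classification of Correlative Sparsity Patterns and Lower Bounds for Semidefinite Programming Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unconstrained minimization of polynomials of degree at most $2\omega$ with a given correlative sparsity pattern graph is studied. The sparse sums of squares relaxation of Waki, Kim, Kojima and Muramatsu is compared with all semidefinite programming (SDP) relaxations whose set of certificates is fixed independently of the objective function. Let $\ell$ be the number of nodes of a longest path of the graph. If $(\ell-1)(\omega-1)\le1$, the sparse relaxation is exact. Otherwise no such SDP relaxation gives a constant factor approximation, even on the translates of one least squares problem in at most three variables. For integer translations of magnitude at most $N$, a constant factor requires size $\Omega(\sqrt{\log N})$. For forms of degree $2\omega$, the theorems of Hilbert and Scheiderer are shown to hold for every graph, with the number of variables replaced by the length of a longest cycle. The chordal extensions for which the sparse and dense relaxations always agree are also determined.

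**Key words.** Polynomial optimization problem, correlative sparsity, sums of squares, Hilbert's theorem, spectrahedral shadow, lower bound

## 1 Introduction

Large polynomial optimization problems (POPs) are usually within reach of semidefinite programming (SDP) only when they are sparse. Waki, Kim, Kojima and Muramatsu [20] described sparsity by the *correlative sparsity pattern graph* (*csp graph*), which joins two variables of an unconstrained POP when they occur in a common monomial. Their relaxation uses one sum of squares (SOS) for each maximal clique of a chordal extension of this graph. They proved that it is as strong as the dense relaxation for quadratic objective functions. They also solved least squares problems of degree four on chains of hundreds of variables. Later work established convergence of sparse hierarchies on compact sets [12, 13], characterized their tightness on individual instances [16], and gave an example in which the sparse bound is weaker than the dense one [15].

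The purpose of this paper is to determine the graphs and degrees for which the relaxation of [20] has a guarantee, and to decide whether a different SDP could have one in the remaining cases. We allow SDPs of any size and with arbitrary real coefficients. The one restriction is that the set of certificates does not depend on the objective function. This holds for every fixed order of the standard SOS hierarchies.

Let $\ell(G)$ be the largest number of nodes on a path of the csp graph $G$. Let $c(G)$ be the length of a longest cycle, with $c(G)=2$ for a forest. For objective functions of degree at most $2\omega$ we obtain three classifications.

- *Exact bounds* (Theorem 4.1). If $(\ell(G)-1)(\omega-1)\le1$, the sparse relaxation is exact. Otherwise there is a least squares problem with positive minimum on whose translates every SDP relaxation has an unbounded multiplicative gap.
- *Finite bounds* (Theorem 4.2). If $(c(G)-2)(\omega-1)\le1$, the sparse relaxation gives a finite bound whenever the part of degree $2\omega$ is positive definite. Otherwise no SDP relaxation does so. The same inequality decides whether all nonnegative forms of degree $2\omega$ with pattern $G$ are SOS, and whether their cone is a spectrahedral shadow.
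- *Agreement with the dense bound* (Theorem 4.3). For $\omega\ge2$, the sparse and dense bounds always agree if and only if the chordal extension makes every connected component of $G$ complete.

Thus, for exactness and for finiteness, the relaxation of [20] succeeds on every pattern on which any SDP relaxation succeeds. A simple example is

$$
h(x_1)^2+h(x_2-x_1)^2+h(x_3-x_2)^2+h(x_3-\tfrac12)^2,\qquad h(t)=t(t-1). \tag{1}
$$

Its csp matrix is tridiagonal, and nonnegativity is equivalent to SOS on each of its two cliques. Its minimum is positive. Nevertheless, every SDP relaxation of size $r$ returns at most $2^{O(r^2)}/N$ on some translate of (1) by an integer vector of magnitude $O(N)$.

For complete graphs, the two inequalities above are Hilbert's condition [11], and the nonexistence of an exact SDP is a theorem of Scheiderer [18]. Blekherman, Smith and Velasco [4] extended Hilbert's theorem to all polynomials with a prescribed Newton polytope. This does not distinguish csp graphs, since every pattern has the full simplex as its Newton polytope. Ahmadi, Dibek and Hall [2] treated sums of a separable polynomial and an arbitrary quadratic.

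The closest results are the following. Fawzi [7] showed that, for a downward closed support, the cone of nonnegative polynomials is a spectrahedral shadow only if all its members are SOS; see also [5]. Shaked-Monderer [19] showed that a copositive matrix whose graph is the fan on five nodes need not be the sum of a positive semidefinite and a nonnegative matrix. Together these exclude an exact SDP for quartics on a path with four nodes. Theorem 4.1 settles the remaining graphs, and strengthens nonexactness in all cases to an unbounded gap with an explicit size bound. Theorem 4.2 does not follow from the criterion of [7], because the support of forms on a cycle of length at least four is not downward closed after dehomogenization.

Several ideas in the proofs come from earlier work. The polynomial (1) is Grigoriev's knapsack system [10] in four variables, placed on a path by partial sums as in [6]. We test it with a Cayley–Bacharach inequality of the kind found by Blekherman [3]. The factorization of an SDP is due to Gouveia, Parrilo and Thomas [9], and the idea of examining it locally is due to Scheiderer [18] and Fawzi [7]. Algebraic complexity was used to bound SDP size in [8, 9]. Our estimate of finite differences is a discrete version of the derivative bounds for semialgebraic functions that go back to Yomdin [21].

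Section 2 fixes notation and the class of relaxations. Section 3 proves the inequality on which the lower bounds rest. Section 4 contains the three classifications, and Section 5 treats constrained POPs. Section 6 gives concluding discussions.

## 2 Preliminaries

### 2.1 Polynomials and sums of squares

Let $G$ be a graph on $\{1,\dots,n\}$, and let $\omega\ge1$ be an integer. We write $\mathbb R[G,2\omega]$ for the space of polynomials of degree at most $2\omega$ in which two distinct variables share a monomial only if they are adjacent in $G$. Paths and cycles need not be induced. For a vector $p$ of nonnegative integers, $|p|$ is the sum of its entries.

Fix a chordal extension $G'$ of $G$. A polynomial is a *sparse SOS* if it is a sum of squares of polynomials each of which involves only the variables of one clique of $G'$. Put

$$
\zeta^*(f)=\inf_{\mathbb R^n}f,\qquad
\zeta_{\rm de}(f)=\sup\{\zeta: f-\zeta\text{ is SOS}\},\qquad
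\zeta_{\rm sp}(f)=\sup\{\zeta: f-\zeta\text{ is a sparse SOS}\}.
$$

The last two are the relaxations (5) and (15) of [20]. Leading terms of squares cannot cancel, so no square in these representations has degree above $\deg f$. Clearly $\zeta_{\rm sp}\le\zeta_{\rm de}\le\zeta^*$.

We use the affirmative part of Hilbert's theorem [11]. A nonnegative polynomial of degree at most $2\omega$ in $n$ variables is SOS if $(n-1)(\omega-1)\le1$. For a form of degree $2\omega$, the condition $(n-2)(\omega-1)\le1$ suffices. We also use the fact that every nonnegative member of $\mathbb R[G,2]$ is a sparse SOS ([20, Section 3.5]; see also [1]).

### 2.2 General SDP relaxations

An *SDP set* (or spectrahedral shadow) *of size* $r\ge1$ is a set

$$
K=\{\pi(y): y\in Y,\ A(y)\succeq0\}. \tag{2}
$$

Here $Y$ is a finite-dimensional real affine space, $A$ is an affine map into the symmetric $r\times r$ matrices, and $\pi$ is an affine map into a finite-dimensional space of polynomials. The dimension of $Y$ is unrestricted. Hence linear images and intersections with linear subspaces do not increase the size.

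Let $L$ be a finite-dimensional space of polynomials containing the constants, and let $S\subset\mathbb R^n$. An *SDP relaxation for $L$ over $S$* is an SDP set $K\subset L$ whose members are nonnegative on $S$. It gives the lower bound

$$
\zeta_K(f)=\sup\{\zeta:f-\zeta\in K\}\le\inf_S f\qquad(f\in L).
$$

Unless stated otherwise, $L=\mathbb R[G,2\omega]$ and $S=\mathbb R^n$. Both $\zeta_{\rm sp}$ and $\zeta_{\rm de}$ have this form, as do SOS relaxations with a fixed denominator. Methods that put $\nabla f=0$ among the constraints, or that choose coordinates depending on $f$, do not.

The following standard fact removes the need for a constraint qualification.

**Lemma 2.1.** *A nonempty set $F=\{y\in Y:A(y)\succeq0\}$ with matrices of order $r$ has a description of the same form, of order at most $r+1$, with the following property. Every affine function that is nonnegative on $F$ agrees on $Y$ with $\langle A(y),Z\rangle$ for some $Z\succeq0$.*

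*Proof:* Replace $Y$ by the affine hull of $F$, and let $y_0$ be a relative interior point of $F$. Suppose that $A(y_0)w=0$. The affine function $w^TA(y)w$ is nonnegative on $F$ and zero at $y_0$, so it vanishes on $F$. Thus $A(y)w=0$ on $F$, and hence on $Y$. After restricting $A$ to the orthogonal complement of $\ker A(y_0)$, we have $A(y_0)\succ0$. By SDP duality, an affine function that is nonnegative on $F$ now equals $\langle A(y),Z\rangle+\mu$ with $Z\succeq0$ and $\mu\ge0$. Appending the $1\times1$ block $1$ to $A$ absorbs $\mu$. ∎

The lemma shows that relaxations in moment form are also covered. Suppose that a valid lower bound is obtained by minimizing $E_y(f)$ over a fixed nonempty set $F$ as above, where $E_y(f)$ is affine in $y$, linear in $f$, and $E_y(1)=1$. This bound is $\zeta_K$ for the SDP set $K$ of all $f$ such that $E_y(f)\equiv\langle A(y),Z\rangle$ for some $Z\succeq0$.

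## 3 An inequality for arbitrary SDP relaxations

We first describe an inequality that holds for SOS polynomials and fails for certain nonnegative ones. We then show that every SDP relaxation nearly satisfies it at some lattice point. Throughout this section,

$$
(k,d)=(3,2)\quad\text{or}\quad(k,d)=(2,3).
$$

In both cases $k(d-1)=d+1$.

### 3.1 Two least squares problems

Let $h(t)=t(t-1)\cdots(t-d+1)$, and define

$$
g(v)=\sum_{i=1}^k h(v_i)^2+h\big(v_1+\dots+v_k-\tfrac12\big)^2\qquad(v\in\mathbb R^k). \tag{3}
$$

The sum of the first $k$ arguments of $h$ exceeds the last by $1/2$. So one of these $k+1\le4$ arguments has distance at least $1/8$ from $\mathbb Z$. At such an argument, $|h|\ge\frac18\cdot2^{-(d-1)}$. Therefore

$$
g(v)\ge2^{-10}\qquad(v\in\mathbb R^k). \tag{4}
$$

Let $\Delta_i\varphi(v)=\varphi(v+e_i)-\varphi(v)$ and $P=\{0,\dots,d-1\}^k$. Put $\Lambda=\Delta_1^{d-1}\cdots\Delta_k^{d-1}$, so that

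$$
\Lambda\varphi(a)=\sum_{p\in P}\lambda_p\varphi(a+p),\qquad
\lambda_p=(-1)^{d+1-|p|}\prod_{i=1}^k\binom{d-1}{p_i}.
$$

Since $\Lambda$ is a product of $d+1$ differences, it annihilates polynomials of degree at most $d$. The corner $p^*=(d-1,\dots,d-1)$ has $\lambda_{p^*}=1$. For a function $f$ that is nonnegative on $a+P$, define

$$
\delta_a(f)=\sqrt{f(a+p^*)}-\sum_{p\in P\setminus\{p^*\}}|\lambda_p|\sqrt{f(a+p)}.
$$

If $f=\|q\|^2$ on $a+P$ for a function $q$ with values in a Euclidean space, the triangle inequality gives

$$
\delta_a(f)\le\|\Lambda q(a)\|. \tag{5}
$$

In particular, $\delta_a(f)\le0$ for every SOS polynomial $f$ of degree at most $2d$.

**Lemma 3.1.** *If $z\ge0$ and $g-z$ is nonnegative on $P$, then $\delta_0(g-z)\ge z$.*

*Proof:* On $P$ we have $g(p)=H_p^2$, where $H_p=h(|p|-\frac12)$. For $p\ne p^*$ we have $|p|\le d$, and $H_p$ has sign $(-1)^{d-|p|}$. Hence $\lambda_pH_p<0$. As $H_p$ is a polynomial of degree $d$ in $p$, we have $\sum_p\lambda_pH_p=0$, that is,

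$$
H_{p^*}=\sum_{p\ne p^*}|\lambda_p||H_p|.
$$

For $|p|=0,\dots,d+1$, the values of $|H_p|$ are $\frac34,\frac14,\frac34,\frac{15}4$ if $d=2$, and $\frac{15}8,\frac38,\frac38,\frac{15}8,\frac{105}8$ if $d=3$. Thus $H_{p^*}\ge3$ and $|H_p|\le2$ for $p\ne p^*$. Also $\sum_{p\ne p^*}|\lambda_p|\ge7$. Using $1-u\le\sqrt{1-u}\le1-u/2$ on $[0,1]$, we obtain

$$
\delta_0(g-z)\ge H_{p^*}-\frac z{H_{p^*}}-\sum_{p\ne p^*}|\lambda_p|\Big(|H_p|-\frac z{2|H_p|}\Big)\ge\Big(\frac74-\frac13\Big)z\ge z.\qquad∎
$$

It follows that $\zeta_{\rm de}(g)=0$, although $g$ has a positive minimum.

### 3.2 Finite differences of SDP certificates

The important feature of the next proposition is that one point $a$ serves for all members of $K$. We may therefore choose the objective function after $a$ is known.

**Proposition 3.2.** *There is an absolute constant $\kappa_0$ with the following property. Let $N,D\ge3$ be integers and $I=\{0,\dots,N\}^k$. Let $K$ be an SDP set of size $r$ whose members are polynomials on $\mathbb R^k$ of degree at most $D$ that are nonnegative on $I$. Then there is $a\in I$ with $a+P\subset I$ such that*

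$$
\delta_a(f)\le D^{\kappa_0r^2}\,N^{-d-1}\max_{v\in I}\sqrt{f(v)}\qquad\text{for every }f\in K.
$$

*Proof:* We may assume that $K$ is nonempty and is given by (2) in the form provided by Lemma 2.1. Matrix norms are Frobenius norms.

*Step 1: a factorization.* Let $y_1,\dots,y_s$ span $Y$ affinely. Put $\mathcal AZ=(\langle A(y_j),Z\rangle)_j$ and $b(v)=(\pi(y_j)(v))_j$. By Lemma 2.1, the system $\mathcal AZ=b(v)$ has a solution $Z^0(v)\succeq0$ for each $v\in I$.

For $\eta>0$ and any $v\in\mathbb R^k$, let $Z_\eta(v)$ be the unique minimizer of

$$
\|\mathcal AZ-b(v)\|^2+\eta\|Z\|^2\quad\text{over } Z\succeq0,
$$

and let $W_\eta(v)=Z_\eta(v)^{1/2}$. For $v\in I$, comparison with $Z^0(v)$ gives

$$
\|Z_\eta(v)\|\le\|Z^0(v)\|,\qquad \|\mathcal AZ_\eta(v)-b(v)\|^2\le\eta\|Z^0(v)\|^2 .
$$

Since $I$ is finite, there is a sequence $\eta\to0$ along which $W_\eta(v)$ converges for every $v\in I$. The limit $W(v)$ satisfies $\mathcal A(W(v)^2)=b(v)$. Consequently, if $f=\pi(y)$ with $A(y)\succeq0$, then

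$$
f(v)=\|A(y)^{1/2}W(v)\|^2\qquad(v\in I). \tag{6}
$$

Let $U$ be the space of functions on $I$ spanned by the entries of $W$. Its dimension $R$ is at most $(r+1)^2$. If $R=0$, every $f\in K$ vanishes on $I$ and there is nothing to prove.

*Step 2: sign changes.* We claim that there is $J\le D^{O(r^2)}$ with the following property. Let $\psi$ arise from some $\varphi\in U$ by applying at most four of the operators $\Delta_i$. Then the values of $\psi$ along any lattice line parallel to a coordinate axis split into at most $J$ consecutive runs, each entirely nonnegative or entirely nonpositive.

A matrix $Z\succeq0$ equals $Z_\eta(v)$ if and only if $\mathcal A^*(\mathcal AZ-b(v))+\eta Z$ is positive semidefinite and orthogonal to $Z$. Hence a symmetric matrix $W'$ equals $W_\eta(v)$ if and only if there are symmetric matrices $X,Q$ with

$$
W'=X^2,\qquad \mathcal A^*\big(\mathcal A(W'^2)-b(v)\big)+\eta W'^2=Q^2,\qquad QW'=0. \tag{7}
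$$

Write $\varphi=\langle C,W\rangle$, and let $t$ be the coordinate along the line. Replacing $W$ by $W_\eta$ in $\psi$ gives a function $\psi_\eta(t)$ defined for all real $t$. It is a linear combination of entries of $W_\eta$ at no more than 16 points, each depending affinely on $t$.

Take one copy of (7) for each of these points, and add the equation $u^2\psi_\eta=1$ in a new variable $u$. This exhibits $\{t:\psi_\eta(t)>0\}$ as a projection of a real algebraic set in $\nu=O(r^2)$ variables, defined by equations of degree at most $D$. By Milnor's theorem [14], such a set has at most $M=D(2D-1)^{\nu-1}$ connected components.

It follows that $\psi_\eta$ cannot alternate strictly in sign on $2M+2$ increasing points. Neither can $\psi$, because a strict alternation on lattice points would persist for small $\eta$ in the chosen sequence. The claim holds with $J=2M+1$.

*Step 3: a bounded basis.* Fix a basis of $U$, and choose $w_1,\dots,w_R\in I$ to maximize the absolute value of the determinant of its evaluation matrix. By Cramer's rule, the Lagrange basis $\varphi_1,\dots,\varphi_R$ for these points satisfies

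$$
|\varphi_i|\le1\ \text{ on }I,\qquad \varphi=\sum_{i=1}^R\varphi(w_i)\varphi_i\quad(\varphi\in U). \tag{8}
$$

*Step 4: small differences.* Put $T=250RJ$ and fix $i$. Starting from $\psi_0=\varphi_i$, apply the $d+1$ factors of $\Lambda$ one at a time, obtaining $\psi_1,\dots,\psi_{d+1}=\Lambda\varphi_i$. Let $B_j$ be the set of points in the domain of $\psi_j$ at which $|\psi_j|>(T/N)^j$. By (8), $B_0$ is empty.

Write $\psi_j(v)=\psi_{j-1}(v+e)-\psi_{j-1}(v)$. At most $2|B_{j-1}|$ points $v$ have $v\in B_{j-1}$ or $v+e\in B_{j-1}$. Call the other points of the domain of $\psi_j$ regular.

On a line in direction $e$, the function $\psi_{j-1}$ is monotone along each of the at most $J$ runs of $\psi_j$. At a regular point, both $\psi_{j-1}(v)$ and $\psi_{j-1}(v+e)$ have absolute value at most $(T/N)^{j-1}$. So the sum of $|\psi_j(v)|$ over the regular points of one run is at most $2(T/N)^{j-1}$. Each line therefore contains at most $2JN/T$ regular points of $B_j$, and

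$$
|B_j|\le2|B_{j-1}|+2J(N+1)^k/T .
$$

Since $d+1\le4$, this gives $|B_{d+1}|\le30J(N+1)^k/T$. The union of these sets over $i=1,\dots,R$ has fewer than $(N+1)^k/8$ points. On the other hand, at least $(N-1)^k\ge(N+1)^k/8$ points $a$ satisfy $a+P\subset I$. Hence one of them has

$$
|\Lambda\varphi_i(a)|\le(T/N)^{d+1}\qquad(i=1,\dots,R).
$$

Finally, let $f\in K$, and put $q(v)=A(y)^{1/2}W(v)$ as in (6). The entries of $q$ belong to $U$, so $q=\sum_i q(w_i)\varphi_i$. By (5) and (6),

$$
\delta_a(f)\le\sum_{i=1}^R|\Lambda\varphi_i(a)|\,\|q(w_i)\|\le RT^{d+1}N^{-d-1}\max_I\sqrt f .
$$

As $RT^{d+1}\le D^{O(r^2)}$, the proof is complete. ∎

## 4 Relaxations of unconstrained polynomial optimization problems

### 4.1 Exact bounds and longest paths

The substitution $x_i=v_1+\dots+v_i$ turns (3) into a polynomial whose csp graph is a path with $k$ nodes. The next theorem shows that these two paths are the only obstructions to exactness.

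**Theorem 4.1.**

*(a) If $(\ell(G)-1)(\omega-1)\le1$, then $\zeta_{\rm sp}(f)=\zeta^*(f)$ for every $f\in\mathbb R[G,2\omega]$.*

*(b) Otherwise there is $\hat g\in\mathbb R[G,2\omega]$ with $\zeta^*(\hat g)\ge2^{-10}$ that has the following property. For every SDP relaxation $K$ of size $r$ and every integer $N\ge3$, there is $b\in\{0,\dots,3N\}^n$ such that*

$$
\zeta_K\big(\hat g(\,\cdot-b)\big)\le 2^{\kappa_1r^2}/N .
$$

*Here $\kappa_1$ is an absolute constant. The polynomial $\hat g$ involves at most three variables. It is a sum of at most four squares, each supported on a node or an edge of $G$.*

*Proof:* (a) The case $\omega=1$ was recalled in Section 2.1. In the other cases, either every component of $G$ has one node, or $\omega=2$ and every component has at most two nodes. Write $f=\sum_jf_j$ according to the components, so that $\zeta^*(f)=\sum_j\zeta^*(f_j)$. If this value is finite, each $f_j-\zeta^*(f_j)$ is SOS by Hilbert's theorem. If it is $-\infty$, so is $\zeta_{\rm sp}(f)$.

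(b) If $\ell(G)\ge3$, take $(k,d)=(3,2)$. Otherwise $\ell(G)=2$ and $\omega\ge3$, and we take $(k,d)=(2,3)$. In both cases $d\le\omega$, and we may assume that $1,\dots,k$ is a path of $G$. Put

$$
\hat g(x)=g(x_1,\,x_2-x_1,\dots,\,x_k-x_{k-1}).
$$

The last square in (3) becomes $h(x_k-\frac12)^2$. So $\hat g$ has the stated form, and (4) bounds its minimum.

Intersect $K$ with the polynomials of degree at most 6. Then substitute $x_i=v_1+\dots+v_i$ for $i\le k$ and $x_i=0$ for $i>k$. Apply Proposition 3.2 with $D=6$ to the resulting SDP set $K'$, and let $a$ be the point obtained. Put $b_i=a_1+\dots+a_i$ for $i\le k$, and $b_i=0$ otherwise.

Suppose that $\hat g(\cdot-b)-z\in K$ with $z>0$. Then $f=g(\cdot-a)-z$ belongs to $K'$. On $I$, every linear factor occurring in $g(\cdot-a)$ has absolute value at most $4N$. Hence $\sqrt f\le2(4N)^d\le128N^d$ on $I$. Lemma 3.1 and Proposition 3.2 give

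$$
z\le\delta_0(g-z)=\delta_a(f)\le128\cdot6^{\kappa_0r^2}/N.\qquad∎
$$

Translation does not change the minimum. Letting $N\to\infty$ in (b), we see that no SDP relaxation certifies a fixed positive fraction of the minimum on all translates. The translates in (b) have rational coefficients with $O(\log N)$ bits. Certifying a fixed fraction on all translates with $B$-bit coefficients therefore requires size $\Omega(\sqrt B)$.

### 4.2 Finite bounds and longest cycles

A weaker requirement is that a relaxation return a finite bound when the objective function grows like $\|x\|^{2\omega}$. This is a question about forms, and its answer is governed by cycles.

**Theorem 4.2.** *For every graph $G$, chordal extension $G'$ and integer $\omega\ge1$, the following assertions are equivalent.*

*(a) $(c(G)-2)(\omega-1)\le1$.*

*(b) Every nonnegative form of degree $2\omega$ in $\mathbb R[G,2\omega]$ is a sparse SOS.*

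*(c) Every such form is SOS.*

*(d) The cone of such forms is an SDP set.*

*(e) $\zeta_{\rm sp}(f)$ is finite for every $f\in\mathbb R[G,2\omega]$ whose part of degree $2\omega$ is positive definite.*

*(f) Some SDP relaxation gives a finite bound for every $f$ as in (e).*

*Proof:* The implications (b)⇒(c)⇒(d) and (e)⇒(f) are immediate.

*(a)⇒(b).* The case $\omega=1$ is known, so let $\omega\ge2$. Then $c(G)\le3$, and every block of $G$ is a node, an edge or a triangle. We show by induction on $n$ that squares supported on cliques of $G$ suffice.

If $G$ is complete, Hilbert's theorem applies. If $G$ is disconnected, the part of the form on each component is nonnegative, as one sees by setting the other variables to zero. Otherwise $G$ has a cut node $j$, and the form splits as $f_1(x',x_j)+f_2(x'',x_j)$ with disjoint nonempty groups of variables $x'$ and $x''$. The numbers $\mu_i=\inf f_i(\cdot,1)$ are finite and satisfy $\mu_1+\mu_2\ge0$. By homogeneity and continuity, $f_1-\mu_1x_j^{2\omega}$ and $f_2+\mu_1x_j^{2\omega}$ are nonnegative. The induction hypothesis applies to both.

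*(b)⇒(e).* Let $f_{2\omega}$ be the part of degree $2\omega$. For small $\eta>0$, the form $f_{2\omega}-\eta\sum_ix_i^{2\omega}$ is nonnegative, and hence a sparse SOS.

Hurwitz's theorem (see [17]) states that $\sum_{i=0}^n\alpha_iz_i^{2\omega}-2\omega\prod_{i=0}^nz_i^{\alpha_i}$ is SOS whenever the nonnegative integers $\alpha_i$ sum to $2\omega$. Let $\gamma x^\alpha$ be a term of $f$ of degree below $2\omega$ that is not itself a square, and put $\alpha_0=2\omega-|\alpha|$. Substitute $z_i=\pm\tau x_i$ for $i\ge1$, and a suitable constant for $z_0$. This shows that, for every $\tau>0$,

$$
\gamma x^\alpha+\tau^{2\omega}\sum_{i\ge1}\alpha_ix_i^{2\omega}+\text{a constant}
$$

is SOS in the variables of $x^\alpha$. Taking $\tau$ small and summing over the terms proves (e).

*(d) or (f) implies (a).* Either assertion provides an SDP set $K$ of nonnegative forms of degree $2\omega$ that contains every positive definite form of that degree in $\mathbb R[G,2\omega]$. In case (f), take the image of the relaxation under $f\mapsto f_{2\omega}$.

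Suppose that (a) fails, and let $m=c(G)$. Take $(k,d)=(3,2)$ if $m\ge4$, and $(k,d)=(2,3)$ if $m=3$. Then $m\ge k+1$ and $\omega\ge d$. Rename the variables of a longest cycle $\Gamma$ as $x_0,\dots,x_{m-1}$ in cyclic order, and put $x_m=x_0$.

Let $N$ be large, $\varepsilon=N^{-2}$ and $I=\{0,\dots,N\}^k$. Define binary forms of degree $2\omega$ by

$$
E_\alpha(s,t)=\Big(\frac{s^2+t^2}2\Big)^{\omega-d}\ \prod_{j=0}^{d-1}\Big(\frac{s-\alpha t}\varepsilon-jt\Big)^2 .
$$

For $t\ne0$, the product over $j$ equals $t^{2d}h\big((s/t-\alpha)/\varepsilon\big)^2$. For $a\in I$, put $\alpha_i=1+\varepsilon a_i$ and $\beta=\alpha_1\cdots\alpha_k+\varepsilon/2$. Define

$$
F_a(x)=\sum_{i=1}^kE_{\alpha_i}(x_i,x_{i-1})+E_\beta(x_k,x_{k+1})+\sum_{i=k+1}^{m-1}\Big(\frac{x_i-x_{i+1}}\varepsilon\Big)^{2\omega}+\sum_{j\notin\Gamma}x_j^{2\omega}.
$$

This form belongs to $\mathbb R[G,2\omega]$. Note that $\alpha_i=1+O(1/N)$ uniformly in $a$.

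We claim that there is $z\in(0,2^{-10})$ such that $F_a-zx_0^{2\omega}$ is positive definite for all large $N$ and all $a\in I$. Since $E_\alpha(s,0)$ is a positive multiple of $s^{2\omega}$, the conditions $x_0=0$ and $F_a(x)=0$ force $x=0$. So it suffices to bound $F_a$ away from zero on $x_0=1$.

If this were impossible, there would be sequences $N\to\infty$, $a$ and $x$ with $x_0=1$ and $F_a(x)\to0$. By induction on $i=1,\dots,k$, the number

$$
u_i=(x_i/x_{i-1}-\alpha_i)/\varepsilon
$$

is then within $o(1)$ of a root of $h$, and $x_i\to1$. Also $x_{k+1}=1+o(\varepsilon)$. As $x_k=\prod_{i\le k}(\alpha_i+\varepsilon u_i)$, we obtain

$$
(x_k/x_{k+1}-\beta)/\varepsilon=u_1+\dots+u_k-\tfrac12+o(1).
$$

The distance of this number from $\mathbb Z$ tends to $1/2$. This contradicts $E_\beta(x_k,x_{k+1})\to0$, and the claim follows.

Now define $x(v)$ for $v\in\mathbb R^k$ by $x_i=\prod_{j\le i}(1+\varepsilon v_j)$ for $1\le i\le k$. Set the other variables of the cycle to $1$, and those outside the cycle to $0$. This substitution maps $K$ to an SDP set of nonnegative polynomials of degree at most $6\omega$, whose size does not depend on $N$. Let $a$ be the point given by Proposition 3.2. By the claim, this SDP set contains $f(v)=F_a(x(v))-z$.

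For $v\in I$, all cycle variables are $1+O(1/N)$. The arguments of $h$ in the first $k$ terms of $F_a$ are $v_i-a_i$. In the next term, the argument is

$$
\frac{\prod_i(1+\varepsilon v_i)-\prod_i(1+\varepsilon a_i)}\varepsilon-\frac12=\sum_{i=1}^k(v_i-a_i)\big(1+O(1/N)\big)-\frac12 .
$$

The remaining terms vanish. Hence $\max_If=O(N^{2d})$, and $f(a+p)=g(p)-z+O(1/N)$ for $p\in P$. The first estimate and Proposition 3.2 give $\delta_a(f)\le O(1/N)$. The second estimate and Lemma 3.1 give $\delta_a(f)\to\delta_0(g-z)\ge z>0$. This is a contradiction. ∎

Every monomial of $F_a$ involves at most two variables. So when (a) fails, assertions (b)–(f) fail already for sums of bivariate polynomials placed on the nodes and edges of $G$.

### 4.3 Comparison of the sparse and dense relaxations

We next determine how far the equivalence in [20, Section 3.5] extends beyond quadratic objective functions. One missing edge within a component is enough to destroy it, however much fill-in is added elsewhere.

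**Theorem 4.3.** *The equality $\zeta_{\rm sp}=\zeta_{\rm de}$ holds on $\mathbb R[G,2\omega]$ if and only if $\omega=1$ or every connected component of $G$ is a clique of $G'$. In all other cases, some quartic $f\in\mathbb R[G,2\omega]$ has $\zeta_{\rm sp}(f)=0<\zeta_{\rm de}(f)$.*

*Proof:* The case $\omega=1$ is known. For the other sufficient condition, it is enough to show that $\zeta_{\rm de}(f_1+f_2)\le\zeta_{\rm de}(f_1)+\zeta_{\rm de}(f_2)$ when $f_1(x)$ and $f_2(y)$ have disjoint variables.

Let $f_1+f_2-\zeta$ be SOS. Let $E$ be a linear functional on the polynomials in $y$ of degree at most $2\omega$, nonnegative on squares and with $E(1)=1$. Applying $E$ to a square $(\sum_\alpha q_\alpha(x)y^\alpha)^2$ gives an SOS in $x$, since the matrix $(E(y^{\alpha+\beta}))$ is positive semidefinite. Hence $\zeta\le\zeta_{\rm de}(f_1)+E(f_2)$. The infimum of $E(f_2)$ equals $\zeta_{\rm de}(f_2)$ by SDP duality, because Gaussian moments are strictly feasible. This proves sufficiency.

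Now let $\omega\ge2$, and suppose that two nodes in one component of $G$ are not adjacent in $G'$. Name the variables along a path of $G$ between them $x,y_1,\dots,y_s,z$, where $s\ge1$. Put

$$
\phi(x,y)=(x^2-1)^2+\big((y-x)^2-4\big)^2,\qquad
f=\phi(x,y_1)+\sum_{i=1}^{s-1}(y_{i+1}-y_i)^4+\phi(z,y_s-1).
$$

*The sparse bound.* Clearly $\zeta_{\rm sp}(f)\ge0$. No clique of $G'$ contains both $x$ and $z$. So a sparse certificate gives $f-\zeta=\sigma_1+\sigma_2$, where $\sigma_1,\sigma_2$ are SOS of degree at most four, $\sigma_1$ omits $z$, and $\sigma_2$ omits $x$. Set every $y_i$ equal to $y$, and the variables outside the path to zero. Then

$$
\phi(x,y)-\sigma_1(x,y)=\sigma_2(y,z)-\phi(z,y-1)+\zeta .
$$

Both sides must be a polynomial $\theta(y)$ of degree at most four. Evaluation at the zeros of $\phi$ gives $\theta\le0$ at $-3,-1,1,3$, and $\theta\ge\zeta$ at $-2,0,2,4$. The fifth difference of $\theta$ on $-3,\dots,2$ is zero and is at least $16\zeta$. Hence $\zeta\le0$.

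*The dense bound.* We group the terms differently. Put

$$
u_1=x,\quad u_2=-z,\quad u_3=y_1-x,\quad u_4=z+1-y_s,\quad t_i=y_{i+1}-y_i .
$$

Then $f=\Phi_1+\sum_it_i^4+\Phi_2$, where

$$
\Phi_1=(u_1^2-1)^2+(u_2^2-1)^2,\qquad\Phi_2=(u_3^2-4)^2+(u_4^2-4)^2 .
$$

Let $w_1=u_1+u_2$ and $w_{i+1}=w_i+t_i$, so that $w_s=1-u_3-u_4$. At the zeros of $\Phi_1$ we have $w_1\in\{-2,0,2\}$. At the zeros of $\Phi_2$ we have $w_s\in\{-3,1,5\}$. The quartic

$$
\theta_1(w)=(2w+5)(2w-1)(2w-3)(2w-5)
$$

is negative on the first set and positive on the second. Put $\theta_i=\theta_1-(i-1)\tau(1+w^4)$, with $\tau>0$ so small that $\theta_s$ is still positive on the second set. For any $\eta$,

$$
f=\big[\Phi_1-\eta\theta_1(w_1)\big]+\sum_{i=1}^{s-1}\big[t_i^4+\eta\theta_i(w_i)-\eta\theta_{i+1}(w_{i+1})\big]+\big[\Phi_2+\eta\theta_s(w_s)\big].
$$

Each bracket is a polynomial of degree at most four in two affine functions of the variables.

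For small $\eta>0$, the first and last brackets have positive minima. Indeed, their perturbations are positive near the zeros of $\Phi_1$ and $\Phi_2$. Away from these zeros, each $\Phi_j$ is at least a positive multiple of $1+\|u\|^4$, where $u$ is its pair of arguments.

For the middle brackets, Young's inequality gives a constant $C$ with

$$
|\theta_i(w-t)-\theta_i(w)|\le\tau(1+w^4)+Ct^4 .
$$

Taking $w=w_{i+1}$ and $t=t_i$ shows that they are nonnegative when $\eta C\le1$. Hilbert's theorem, applied to each bracket, now shows that $f-\zeta$ is SOS for some $\zeta>0$. ∎

## 5 Relaxations of constrained POPs

Proposition 3.2 requires nonnegativity only at lattice points. It therefore applies to constrained POPs whose constraints are fixed while the objective function varies.

### 5.1 Feasible regions with an interior point

**Corollary 5.1.** *Suppose that $(\ell(G)-1)(\omega-1)\ge2$ and that $S\subset\mathbb R^n$ has an interior point. Let $K$ be an SDP relaxation of size $r$ for $\mathbb R[G,2\omega]$ over $S$, and let $N\ge3$ be an integer. Then some polynomial $f$, obtained from $\hat g$ by a dilation and a translation of the variables, satisfies*

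$$
\inf_Sf\ge2^{-10},\qquad\zeta_K(f)\le2^{\kappa_1r^2}/N .
$$

*Proof:* Dilations and translations preserve $\mathbb R[G,2\omega]$ and the size of $K$. So we may assume that $S\supset[0,3N]^n$. The proof of Theorem 4.1(b) uses nonnegativity of the members of $K$ only at points of this box. ∎

The corollary covers every fixed order of the sparse and dense hierarchies. It also covers the enlarged multiplier supports, valid inequalities and scaling of [20, Sections 5.4–5.6]. It is consistent with convergence as the order increases, because the instance depends on the relaxation.

### 5.2 A single linear constraint

The csp graph of [20] joins all variables that occur in one constraint. As noted there, this is a stronger sparsity requirement than Newton's method needs when the constraint is linear. For exactness of SDP relaxations, one linear equation does turn out to be as harmful as a fully dense objective function.

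**Corollary 5.2.** *Let $n\ge2$ and $S=\{x:x_1+\dots+x_n=0\}$. Let $L$ be the space of separable polynomials of degree at most $2\omega$. If $(n-2)(\omega-1)\le1$, some SDP relaxation for $L$ over $S$ is exact. Otherwise, for every such relaxation $K$ and every $\eta>0$, there is a sum $f\in L$ of squares of univariate polynomials with $\inf_Sf>0$ and $\zeta_K(f)\le\eta\inf_Sf$.*

*Proof:* In the first case, eliminate $x_n$ and apply Hilbert's theorem. In the second, choose $(k,d)$ as in Section 3 with $k+1\le n$ and $d\le\omega$. Put

$$
f_a(x)=\sum_{i=1}^kh(x_i-a_i)^2+h\big(-x_{k+1}-|a|-\tfrac12\big)^2+\sum_{i>k+1}x_i^2 .
$$

The polynomial $f_0$ is coercive and has no zero on $S$. Each $f_a$ is a translate of $f_0$ by a vector of $S$. So $\inf_Sf_a$ is positive and independent of $a$.

The substitution $x=(v,-\sum_iv_i,0,\dots,0)$ maps $\mathbb R^k$ into $S$ and turns $f_a$ into $g(v-a)$. As in the proof of Theorem 4.1(b), for every $N\ge3$ some $a$ has $\zeta_K(f_a)\le2^{\kappa_1r^2}/N$, where $r$ is the size of $K$. Let $N\to\infty$. ∎

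## 6 Concluding discussions

We have classified the csp graphs and degrees for which an unconstrained POP admits an exact SDP relaxation with a fixed set of certificates. We have also classified those for which a finite bound can be guaranteed when the leading form is positive definite. The deciding quantities are the longest path and the longest cycle, whereas the cost of the sparse relaxation is governed by clique sizes. In both classifications the relaxation of [20] attains every possible case.

The lower bounds concern the worst case over a pattern, and they measure error relative to the optimal value. They do not conflict with the good results reported in [20] for particular chained functions. They do show that those results cannot be explained by the csp graph and the degree alone. The hard instances of Theorem 4.1 are translates of one polynomial, so methods that recenter the variables for each instance fall outside the theorem.

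Two questions remain open here. We do not know whether the size bound $\Omega(\sqrt{\log N})$ is sharp. We also do not know the corresponding classification for quartics in which adjacent variables interact only through bilinear terms.

## References

[1] J. Agler, J. W. Helton, S. McCullough and L. Rodman, "Positive semidefinite matrices with a given sparsity pattern", *Linear Algebra Appl.*, **107** (1988) 101–149.

[2] A. A. Ahmadi, C. Dibek and G. Hall, "Sums of separable and quadratic polynomials", *Math. Oper. Res.*, **48** (2023).

[3] G. Blekherman, "Nonnegative polynomials and sums of squares", *J. Amer. Math. Soc.*, **25** (2012) 617–635.

[4] G. Blekherman, G. G. Smith and M. Velasco, "Sums of squares and varieties of minimal degree", *J. Amer. Math. Soc.*, **29** (2016) 893–913.

[5] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields", arXiv:2206.06312.

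[6] D. Cifuentes and P. A. Parrilo, "Exploiting chordal structure in polynomial ideals: a Gröbner bases approach", *SIAM J. Discrete Math.*, **30** (2016) 1534–1570.

[7] H. Fawzi, "The set of separable states has no finite semidefinite representation except in dimension 3×2", *Comm. Math. Phys.*, **386** (2021) 1319–1335.

[8] H. Fawzi and M. Safey El Din, "A lower bound on the positive semidefinite rank of convex bodies", *SIAM J. Appl. Algebra Geom.*, **2** (2018) 126–139.

[9] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations", *Math. Oper. Res.*, **38** (2013) 248–264.

[10] D. Grigoriev, "Complexity of Positivstellensatz proofs for the knapsack", *Comput. Complexity*, **10** (2001) 139–154.

[11] D. Hilbert, "Über die Darstellung definiter Formen als Summe von Formenquadraten", *Math. Ann.*, **32** (1888) 342–350.

[12] M. Korda, V. Magron and R. Ríos-Zertuche, "Convergence rates for sums-of-squares hierarchies with correlative sparsity", arXiv:2303.14824.

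[13] J. B. Lasserre, "Convergent SDP-relaxations in polynomial optimization with sparsity", *SIAM J. Optim.*, **17** (2006) 822–843.

[14] J. Milnor, "On the Betti numbers of real varieties", *Proc. Amer. Math. Soc.*, **15** (1964) 275–280.

[15] J. Nie and J. Demmel, "Sparse SOS relaxations for minimizing functions that are summations of small polynomials", *SIAM J. Optim.*, **19** (2008) 1534–1558.

[16] J. Nie, Z. Qu, X. Tang and L. Zhang, "A characterization for tightness of the sparse Moment-SOS hierarchy", arXiv:2406.06882.

[17] B. Reznick, "Forms derived from the arithmetic-geometric inequality", *Math. Ann.*, **283** (1989) 431–464.

[18] C. Scheiderer, "Spectrahedral shadows", *SIAM J. Appl. Algebra Geom.*, **2** (2018) 26–44.

[19] N. Shaked-Monderer, "SPN graphs: when copositive = SPN", *Linear Algebra Appl.*, **509** (2016) 82–113.

[20] H. Waki, S. Kim, M. Kojima and M. Muramatsu, "Sums of squares and semidefinite programming relaxations for polynomial optimization problems with structured sparsity", Research Report B-411, Tokyo Institute of Technology, October 2004, revised February 2005.

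[21] Y. Yomdin, "$C^k$-resolution of semialgebraic mappings. Addendum to *Volume growth and entropy*", *Israel J. Math.*, **57** (1987) 301–317.
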